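# The Price of Predictability Against Every Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

Predictability, introduced by Lu and Sridharan, measures how much a release helps an attacker who already holds part of a dataset to predict a sensitive attribute of the remaining individuals. Their bounds assume an asymptotically Gaussian posterior, and for a single query they have no explicit dependence on dimension. We determine what the guarantee costs when it must hold for every prior. Suppose the attacker holds a random shard of $n$ records over a domain of size $k$, and the release must answer each counting query to within $\tau$. For $k$ up to order $n/\log^2 n$, the least possible predictability of a single binary query is
$$\Theta\Big(\frac1n\min\Big\{1,\frac{\sqrt k}{n\tau^2}\Big\}\Big).$$
If the stolen records carry identifiers and form a constant fraction of the dataset, $\sqrt k$ becomes $k$. The lower bounds hold for all algorithms, including those that never read the sensitive attribute. One differentially private resampling algorithm attains both rates. All bounds are nonasymptotic, and the guarantee composes adaptively.

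## 1 Introduction

A data breach often exposes only part of a dataset. The people whose records were not stolen still face a risk, because the attacker can combine the stolen records with whatever the curator has published. Lu and Sridharan [1] proposed *predictability* to quantify this risk. It is the improvement that a release brings to the attacker's Bayes optimal prediction of a sensitive query on an uncompromised individual.

A Bayes optimal prediction depends on a prior. The analysis in [1] removes this dependence by assuming a Bernstein–von Mises theorem. Predictability is then controlled by a canonical correlation between the query and the release. A curator cannot check this assumption about an attacker. Side information, for example, can confine the dataset to an irregular set of candidates. *How accurate can a release be if its predictability must be small under every prior?*

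Moreover, the compromised shard in [1] is a collection of values, whereas a stolen table may also show which row each value came from. *Does it matter whether the breach is anonymous?*

We answer both questions for counting queries on a finite domain.

- We show that the optimal tradeoff against a random shard carries a factor $\sqrt k$, which is absent under Dirichlet priors. Every algorithm with error $O(k^{1/4}/\sqrt n)$ is, up to a constant, as predictable as publishing the dataset.
- We give a general method for lower bounds. It turns any information that a release adds to the shard into predictability of one prescribed query, by planting a random code in the prior.
- We prove a matching upper bound for smoothed resampling. It holds for sampling without replacement, even when half of the dataset is compromised.
- We show that identifiers raise the factor from $\sqrt k$ to $k$ when a constant fraction of the records is stolen.

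### 1.1 Related Work

The closest work is [1], whose noise calibration gives asymptotic upper bounds for regular posteriors. It gives no lower bound over all accurate algorithms, and it leaves adaptive composition open. Taking a supremum over priors is standard [2, 3], as is the observation that correlated priors obstruct privacy [4]. Zero-knowledge privacy [5] also compares a release with a random sample, but its simulator receives a sample of its own, while here the release is judged jointly with the stolen one. Our composition lemma is the usual argument of conditioning on the history, used for mutual information in [3, 6].

The scale $\sqrt k/n$ is known from the study of additional i.i.d. observations [7] and sample amplification [8, 9]. Feldman, Kale, Majid and Talwar [10] show that duplicating a random observation simulates one more observation up to $\chi^2$-divergence $2k/n^2$. This quickly gives the i.i.d. analogue of our Theorem 4.1. Without replacement, the duplicate may not exist in the dataset and the divergence can be infinite, so we need another argument. The lower bounds in [8, 9] concern extra i.i.d. observations and a decision problem chosen for the purpose. Ours concerns an arbitrary accurate algorithm, a prescribed query and the squared loss.

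Our planting argument draws on soft covering [11] and channel dispersion [12]. Choosing the size of a random code from a window of square-root width also appears in the lower bound of [10], for a different estimation problem. One step adapts the data-processing approach to Gap-Hamming [13], and another uses a bouncing walk like that of [14]. The algorithm that attains our bounds is the smoothed histogram sampler of Wasserman and Zhou [15].

## 2 Predictability Against Every Prior

Let $S=(x_1,\dots,x_N)\in[k]^N$, let $n\le N/2$, and put $\alpha=n/N$. Let $I$ be a uniformly random $n$-subset of $[N]$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants.

**Definition 2.1 (Shards).** Under the random shard process $\mathcal P_{\rm RS}$ of [1], the attacker receives the multiset $C=\{x_i:i\in I\}$. Under the identified process $\mathcal P_{\rm ID}$, the attacker receives $C=\{(i,x_i):i\in I\}$.

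**Definition 2.2 (Worst-Prior Predictability).** Fix a query $q:[k]\to[0,1]$ and a randomized algorithm $A$. Draw $S$ from a prior $\pi$, and let $x$ be the record at a uniformly random position outside $I$. Define
$$\gamma_\pi=\mathbb E\big[(q(x)-\mathbb E[q(x)\mid C])^2-(q(x)-\mathbb E[q(x)\mid C,A(S)])^2\big],\qquad \Gamma(\mathcal P,q,A)=\sup_\pi\gamma_\pi .$$

This is squared-loss predictability with the prior made explicit. The definition in [1] takes a supremum over $S$ where $\gamma_\pi$ averages over $S\sim\pi$. Our lower bounds therefore hold for that definition too, with the priors we construct. Our upper bounds concern the average.

**Lemma 2.3.** Let $\mu(S)=\frac1N\sum_iq(x_i)$. Under either process,
$$\gamma_\pi=(1-\alpha)^{-2}\,\mathbb E\big(\mathbb E[\mu\mid C,A(S)]-\mathbb E[\mu\mid C]\big)^2\lesssim 1/n .$$
Post-processing does not increase $\Gamma$. If $A_2^y$ is run after $A_1$ outputs $y$, the combined release has $\Gamma$ at most $\Gamma(\mathcal P,q,A_1)+\sup_y\Gamma(\mathcal P,q,A_2^y)$.

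Even publishing $S$ has predictability $O(1/n)$, so $1/n$ is the level that a useful guarantee must beat. We impose only a weak form of accuracy.

**Definition 2.4 (Accuracy).** An algorithm $A$ is *$\tau$-accurate* if there is a decoder with the following property. For every $S$ and every $V\subseteq[k]$, given $A(S)$ and $V$, it estimates the fraction of records in $V$ to within $\tau$ with probability at least $2/3$. Let $\Gamma^*(\mathcal P,q,\tau)$ be the infimum of $\Gamma(\mathcal P,q,A)$ over $\tau$-accurate algorithms.

**Theorem 2.5 (Optimal Tradeoff).** There is an absolute constant $\kappa>0$ such that the following holds. Let $k\ge7$, $1/\kappa\le n\le N/2$ and $0<\tau\le\kappa$, and let $q:[k]\to\{0,1\}$ be nonconstant.

(a) If $k\le\kappa n/\log^2n$, then
$$\Gamma^*(\mathcal P_{\rm RS},q,\tau)\asymp\frac1n\min\Big\{1,\frac{\sqrt k}{n\tau^2}\Big\}.$$

(b) With no upper restriction on $k$,
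$$\frac{\alpha^2}n\min\Big\{1,\frac{k}{n\tau^2}\Big\}\lesssim\Gamma^*(\mathcal P_{\rm ID},q,\tau)\lesssim\frac1n\min\Big\{1,\frac{k}{n\tau^2}\Big\}.$$

Part (a) follows from Theorems 3.3 and 4.1, and part (b) from Theorem 5.1, together with Lemma 2.3. The consequences for a curator are as follows.

| Attacker | When predictability $o(1/n)$ is achievable |
|---|---|
| Dirichlet prior (Remark 4.2) | whenever $\tau\gg 1/\sqrt n$ |
| Any prior, anonymous shard | exactly when $\tau\gg k^{1/4}/\sqrt n$ |
| Any prior, identified shard, constant $\alpha$ | exactly when $\tau\gg \sqrt{k/n}$ |

## 3 Lower Bounds by Planting

In this section $k,n,N,\tau,q$ satisfy the common hypotheses of Theorem 2.5, and the process is $\mathcal P_{\rm RS}$. Put $\eta=n\,\Gamma(\mathcal P_{\rm RS},q,A)$, and relabel the domain so that $q(1)=0$ and $q(2)=1$.

A prior can store a secret bit in a shift of $\mu$ of order $1/\sqrt n$, which the shard cannot reliably detect. Reserve $N_0\ge2N/3$ positions as a *query block*. For $B\in\{0,1\}$, fill it with $\lceil N_0/4\rceil+B\lfloor N_0/(16\sqrt n)\rfloor$ copies of the value $2$, and with the value $1$ elsewhere. Fill the other positions with a *remainder* $R$, and call the resulting dataset $S(B,R)$.

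Let $\mathcal R$ be a set of remainders that avoid the values $1,2$ and all have the same sum of $q$. Write $\bar C$ for the part of the shard that falls in $R$, and $\bar A=A(S(0,R))$. Both are generated from $R$ alone.

**Lemma 3.1 (From One Query to Every Secret).** For every joint law of $(R,B)$ on $\mathcal R\times\{0,1\}$,
$$\mathbb E\big(\Pr[B=1\mid\bar C,\bar A]-\Pr[B=1\mid\bar C]\big)^2\lesssim\eta .$$

We apply this to the secret "was $R$ drawn from a base prior, or from a random list of samples from that prior?" Roughly, an observer can answer once its information about $R$ exceeds the logarithm of the list size. A suitable size leaves the attacker near this threshold, where the release can tip the balance.

**Lemma 3.2 (Planting).** Draw $R$ from any prior $\pi_0$ on $\mathcal R$, and let
$$\imath=\log\frac{\pi_0(R\mid\bar C)}{\pi_0(R)},\qquad D=\log\frac{\pi_0(R\mid\bar C,\bar A)}{\pi_0(R\mid\bar C)} .$$
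If $\operatorname{Var}\imath\le s^2$ and $1\le\ell\le s$, then
$$\eta\gtrsim\frac\ell s\,\big(\mathbb E\min\{1,D_+/\ell\}\big)^2 .$$

For a suitable base prior, accuracy forces the release to add information of order $k/(n\tau^2)$, while $\imath$ fluctuates by only $O(\sqrt k)$. The ratio of these two quantities gives the rate.

**Theorem 3.3.** Every $\tau$-accurate algorithm satisfies
$$\Gamma(\mathcal P_{\rm RS},q,A)\gtrsim\frac1n\min\Big\{1,\frac{\sqrt{\min\{k,n\}}}{n\tau^2}\Big\}.$$

**Remark 3.4.** The proof uses accuracy only on sets of remainder values. Suppose a record consists of one of $k$ categories and a sensitive bit $q$. Place the query block in one category, and use the other categories, with bit $0$, for the remainder. The bound then applies to algorithms that report only category frequencies and never read the sensitive bit.

## 4 Analyzing the Predictability of Smoothed Resampling

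Let $A_m$ release $m$ independent values. Each is a uniformly random record of $S$ with probability $1/2$, and a uniformly random element of $[k]$ otherwise.

If a fraction $\hat p$ of the output lies in $V$, then $2\hat p-|V|/k$ is an unbiased estimate with variance at most $1/m$. So $A_m$ is $\tau$-accurate for $m=\lceil3/\tau^2\rceil$. Replacing a record changes each probability for one draw by a factor of at most $1+k/N$. Hence $A_m$ is also $(mk/N)$-differentially private.

**Theorem 4.1.** If $n\ge3$ and $k\le n/\lceil12\log n\rceil^2$, then for every $q:[k]\to[0,1]$,
$$\Gamma(\mathcal P_{\rm RS},q,A_m)\lesssim m\sqrt k/n^2 .$$

By composition it suffices to analyze one draw. Its predictability is a sum of $k$ squared posterior covariances, and bounding each separately gives $k/n^2$. We instead sum by parts. This bounds the whole sum by the correlation between the attacker's squared error and a statistic with standard deviation $O(\sqrt k)$. Smoothing lets us down-weight rare values, whose copies the shard may have exhausted.

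**Remark 4.2.** Under a Dirichlet–multinomial prior of total mass $\theta$, the factor $\sqrt k$ is absent. Reveal the records in random order, starting with the shard. The $j$-th record moves the posterior mean of $\mu$ by at most $\frac{N+\theta}{N(j+\theta)}\le\frac1j$. The pair $(C,A_m(S))$ can be generated from the first $\min\{n+m,N\}$ records. By orthogonality of martingale increments, $\gamma_\pi\le4m/n^2$.

## 5 Predictability When the Shard Carries Identifiers

With identifiers, a prior can make each stolen record worth exactly one bit. The attacker's information then has no fluctuation, and the division by $\sqrt k$ disappears.

**Theorem 5.1.** For every $q:[k]\to[0,1]$, we have $\Gamma(\mathcal P_{\rm ID},q,A_m)\lesssim mk/n^2$. Under the common hypotheses of Theorem 2.5, every $\tau$-accurate algorithm satisfies
$$\Gamma(\mathcal P_{\rm ID},q,A)\gtrsim\frac1N\min\Big\{1,\frac{\min\{k,n\}}{N\tau^2}\Big\}\ge\frac{\alpha^2}n\min\Big\{1,\frac k{n\tau^2}\Big\}.$$

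## 6 Discussion and Conclusion

Requiring small predictability under every prior gives a guarantee that composes adaptively and needs no assumption on the attacker's beliefs. Its cost grows with the domain, even when only one query is sensitive. The optimal algorithm needs no knowledge of that query, of the size of the breach, or of whether identifiers were stolen. By post-processing, any model trained on its output inherits its guarantee.

Two ranges remain undetermined: anonymous shards with $k$ beyond order $n/\log^2n$, and the dependence on $\alpha$ for identified shards. Our hard priors are random codes, so the tradeoff against computationally bounded attackers is also open.

## References

1. L. Lu and K. Sridharan. Predictability as a fine-grained measure for privacy. arXiv:2606.20546, 2026.
2. D. Kifer and A. Machanavajjhala. Pufferfish: A framework for mathematical privacy definitions. *ACM TODS*, 2014.
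3. P. Cuff and L. Yu. Differential privacy as a mutual information constraint. *CCS*, 2016.
4. D. Kifer and A. Machanavajjhala. No free lunch in data privacy. *SIGMOD*, 2011.
5. J. Gehrke, E. Lui and R. Pass. Towards privacy for social networks: A zero-knowledge based definition of privacy. *TCC*, 2011.
6. X. Zhu, M. Sridhar and S. Devadas. Private prediction via PAC privacy. arXiv:2601.14033, 2026.
7. E. Mammen. The statistical information contained in additional observations. *Ann. Statist.*, 1986.
8. B. Axelrod, S. Garg, V. Sharan and G. Valiant. Sample amplification: Increasing dataset size even when learning is impossible. *ICML*, 2020.
9. B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315, 2022.
10. V. Feldman, S. Kale, M. Majid and K. Talwar. Data-dependent probability estimation via sample amplification. arXiv:2611.28399, 2026.
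11. T. S. Han and S. Verdú. Approximation theory of output statistics. *IEEE Trans. Inf. Theory*, 1993.
12. Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. *IEEE Trans. Inf. Theory*, 2010.
13. U. Hadar, J. Liu, Y. Polyanskiy and O. Shayevitz. Communication complexity of estimating correlations. *STOC*, 2019.
14. P. Diaconis, S. Holmes and R. Neal. Analysis of a nonreversible Markov chain sampler. *Ann. Appl. Probab.*, 2000.
15. L. Wasserman and S. Zhou. A statistical framework for differential privacy. *JASA*, 2010.
16. W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
17. E. Carlen, E. Lieb and M. Loss. An inequality of Hadamard type for permanents. *Methods Appl. Anal.*, 2006.
18. R. Ahlswede and P. Gács. Spreading of sets in product spaces and hypercontraction of the Markov operator. *Ann. Probab.*, 1976.

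## A Appendix

### A.1 Notation

Logarithms are natural, $t_+=\max\{t,0\}$, and $\|\cdot\|_p$ is the $L^p$ norm of a random variable. We write $\mathrm{TV}$ for total variation distance and
$$\mathrm{Tri}(K,K')=\int\frac{(dK-dK')^2}{dK+dK'} .$$
If a fair bit $B$ selects whether an observation $O$ has law $K$ or $K'$, then Bayes' rule and Cauchy–Schwarz give
$$\mathbb E\big(\Pr[B=1\mid O]-\tfrac12\big)^2=\tfrac18\mathrm{Tri}(K,K')\ge\tfrac14\mathrm{TV}(K,K')^2.\tag{1}$$
Facts A.2–A.5 are collected in Section A.6. Symbols introduced inside a proof are local to it.

### A.2 Proofs from Section 2

**Proof of Lemma 2.3.** The mean of $q$ outside the shard is $(\mu-\alpha\hat\mu)/(1-\alpha)$, where $\hat\mu$ is its mean on the shard. Orthogonality of conditional expectations gives the identity and post-processing. It also gives $\gamma_\pi\le4\,\mathbb E(\mu-\hat\mu)^2\lesssim1/n$.

For composition, the changes in the posterior mean of $\mu$ caused by the two releases are orthogonal. Conditionally on $A_1(S)=y$, the dataset has some prior, and $I$ is still uniform and independent of it. So the second change contributes at most $\sup_y\Gamma(\mathcal P,q,A_2^y)$. ∎

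### A.3 Proofs from Section 3

#### A.3.1 Lemma 3.1, From One Query to Every Secret

Write $A^\circ=A(S(B,R))$. We first remove the query block from the shard, and then replace $A^\circ$ by $\bar A$.

Given $(B,\bar C)$, the number $J$ of copies of $2$ in the shard is independent of $(R,A^\circ)$. It has a hypergeometric law $\nu_B$ with sample size at most $n\le3N_0/4$. Fact A.3 gives $\mathrm{TV}(\nu_0,\nu_1)\le1/2$. Under either law, the ratio $\lambda=\nu_1(J)/\nu_0(J)$ therefore falls outside $[1/4,4]$ with probability at most $(\frac43+\frac13)\cdot\frac12=\frac56$.

Observing $J$ updates both $\Pr[B=1\mid\bar C]$ and $\Pr[B=1\mid\bar C,A^\circ]$ by the map $p\mapsto\lambda p/(1-p+\lambda p)$. Its derivative is at least $1/4$ when $\lambda\in[1/4,4]$. Also, $\mu$ is an affine function of $B$ with slope $\asymp n^{-1/2}$. Hence, for every law of $(R,B)$,
$$\mathbb E\big(\Pr[B=1\mid\bar C,A^\circ]-\Pr[B=1\mid\bar C]\big)^2\le\eta_1,\tag{2}$$
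where $\eta_1$ is an absolute constant times $\eta$.

Apply (2) with $R$ fixed and $B$ fair. By (1), the laws of $A(S(0,R))$ and $A(S(1,R))$ have $\mathrm{Tri}\le8\eta_1$, for every $R$.

Now return to a general law of $(R,B)$. Let $P^\circ$ and $\bar P$ be the laws of $(R,B,\bar C,A^\circ)$ and $(R,B,\bar C,\bar A)$, so that $\mathrm{Tri}(P^\circ,\bar P)\le8\eta_1$. Put
$$\phi(\bar C,a)=\Pr[B=1\mid\bar C,\bar A=a]-\Pr[B=1\mid\bar C],\qquad\psi=(B-\Pr[B=1\mid\bar C])\,\phi,$$
choosing a version with $|\phi|\le1$ everywhere. The quantity to be bounded is $g=\mathbb E_{\bar P}\phi^2=\mathbb E_{\bar P}\psi$.

Since $a\le2b+2(a-b)^2/(a+b)$ for $a,b\ge0$, we have $\mathbb E_{P^\circ}\phi^2\le2g+16\eta_1$. By (2) and Cauchy–Schwarz,
$$\mathbb E_{P^\circ}\psi\le\sqrt{\eta_1\mathbb E_{P^\circ}\phi^2},\qquad|\mathbb E_{\bar P}\psi-\mathbb E_{P^\circ}\psi|\le\sqrt{8\eta_1(g+\mathbb E_{P^\circ}\phi^2)} .$$
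Thus $g\lesssim\sqrt{\eta_1(g+\eta_1)}$, which gives $g\lesssim\eta_1$. ∎

#### A.3.2 Lemma 3.2, Planting

Let $\phi(t)=1/(1+e^t)$. We first show that
$$\mathbb E\big(\phi(\imath-u)-\phi(\imath+D-u)\big)^2\lesssim\eta\qquad\text{for all }u\in(\log2)\mathbb Z.\tag{3}$$

For an observation $O$, equal to $\bar C$ or $(\bar C,\bar A)$, write $r_O(R')=\pi_0(R'\mid O)/\pi_0(R')$. Given a list $(R_i)$ in the support of $\pi_0$ and $M>0$, consider the law of $(R,B)$ proportional to
$$\pi_0\otimes\delta_0+\frac1M\sum_i\delta_{(R_i,1)} .$$
Under this law, $\Pr[B=0\mid O]=\big(1+\frac1M\sum_ir_O(R_i)\big)^{-1}$. Lemma 3.1 applies to every list, so we may average over lists drawn i.i.d. from $\pi_0$.

If $u\le0$, take $M=e^u$ and a list of length one. The component $B=1$ has weight at least $1/2$, and restricting to it gives (3).

If $u>0$, take the integer $M=e^u/2$. Draw $(R,\bar C,\bar A)$ under $\pi_0$, and draw $R_2,\dots,R_M$ independently from $\pi_0$. Set
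$$\Lambda=\frac1M\sum_{i\ge2}r_{\bar C}(R_i),\quad\Lambda'=\frac1M\sum_{i\ge2}r_{\bar C,\bar A}(R_i),\quad y=\frac{e^{\imath}}M,\quad y'=\frac{e^{\imath+D}}M .$$
Use the list $(R_2,\dots,R_M)$ restricted to $B=0$, and the list $(R,R_2,\dots,R_M)$ restricted to $B=1$. Both components have weight at least $1/2$, and in the second we may assume by symmetry that the first entry was selected. This gives
$$\mathbb E\Big(\frac1{1+\Lambda}-\frac1{1+\Lambda'}\Big)^2\lesssim\eta,\qquad\mathbb E\Big(\frac1{1+\Lambda+y}-\frac1{1+\Lambda'+y'}\Big)^2\lesssim\eta .$$
Adding $y'$ to both denominators in the first expression can only decrease it. The triangle inequality then yields
$$\mathbb E\Big(\frac1{1+\Lambda+y}-\frac1{1+\Lambda+y'}\Big)^2\lesssim\eta .$$
The integrand is convex and decreasing in $\Lambda$, and $\mathbb E[\Lambda\mid R,\bar C,\bar A]\le1$. By Jensen's inequality we may replace $\Lambda$ by $1$. Since $1/(2+y)=\phi(\imath-u)/2$, and likewise for $y'$, this proves (3).

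Next we claim that
$$\sum_{u\in(\log2)\mathbb Z\cap[\imath,\imath+\ell]}\big(\phi(\imath-u)-\phi(\imath+D-u)\big)^2\gtrsim\ell\min\{1,D_+/\ell\}^2.\tag{4}$$
If $0<D\le1$, one lattice point in $[\imath,\imath+1]$ contributes $\gtrsim D^2$. If $D>1$, each lattice point in $[\imath,\imath+\min\{D,\ell\}]$ contributes $\gtrsim1$, because the two arguments of $\phi$ straddle $0$ and differ by at least $1$. In both cases (4) follows.

Finally, sum (3) with weights $w(u)=\big(1+(u-\mathbb E\imath)^2/s^2\big)^{-1}$. The weights total $O(s)$, and $w(u)\ge w(\imath)/3$ when $|u-\imath|\le s$. By (4),
$$\ell\,\mathbb E\big[w(\imath)\min\{1,D_+/\ell\}^2\big]\lesssim s\eta .$$
Since $\mathbb E[1/w(\imath)]\le2$, Cauchy–Schwarz completes the proof. ∎

#### A.3.3 Preliminaries for Both Lower Bounds

We may assume that $A$ depends only on the histogram of its input. Indeed, permuting the input at random preserves accuracy. It does not increase $\Gamma$ under either process, by Lemma 2.3 applied to releasing the permutation first and discarding it afterwards.

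Let $d=\min\{\lceil(k-6)/3\rceil,\lfloor n/2000\rfloor\}\asymp\min\{k,n\}$. Choose disjoint triples $\{a_j,b_j,o_j\}\subseteq[k]\setminus\{1,2\}$, for $j\in[d]$, such that $q$ is constant on each triple. The remainder consists of $d$ *groups* of $T=8\lfloor N/(24d)\rfloor$ positions, and group $j$ takes values in triple $j$. Then $N/4\le dT\le N/3$ and $\alpha T\ge500$. The query block has $N_0=N-dT$ positions.

The next lemma shows that an accurate algorithm must react even to changes smaller than its error.

**Lemma A.1 (Bouncing Walk).** Consider histograms indexed by integer vectors $y$ with $d'$ coordinates, where increasing $y_j$ by one turns a $b_j$ into an $a_j$. Let $K_y$ be the output law of a $\tau$-accurate algorithm. Let the $z_j$ be independent and uniform on intervals of at least $L$ integers, and let $\sigma\in\{0,1\}^{d'}$ be uniform and independent of $z$. Let $v_j\in[\Delta,16\Delta]$ be positive integers, and assume that every $z+\sigma v$ indexes a histogram, with products taken coordinatewise. If $256\tau N\le Ld'$, then
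$$\mathbb E\,\mathrm{TV}(K_{z+\sigma v},K_{z+(1-\sigma)v})\gtrsim\min\Big\{1,\frac{d'\Delta}{\tau N}\Big\}.$$

**Proof.** View $(z,\sigma)$ as a directed edge from $z+\sigma v$ to $z+(1-\sigma)v$. Define the next edge one coordinate at a time. Replace $z_j$ by $z_j+(1-2\sigma_j)v_j$ if this stays in its interval, and otherwise keep $z_j$ and flip $\sigma_j$. This map is a bijection, so it preserves the uniform law. Each edge starts where the previous one ends.

Follow $t=1+\lfloor8\tau N/(d'\Delta)\rfloor$ edges. Since $(t-1)v_j\le L/2$, each coordinate avoids flipping with probability at least $1/2$. So with probability at least $1/3$, at least $d'/4$ coordinates move by at least $t\Delta$.

On this event, the set of values whose counts increased gains at least $td'\Delta/4>2\tau N$ records. By accuracy, the output laws at the two ends of the path are at distance at least $1/3$. All $t$ edges have the same law, so the triangle inequality shows that the expected distance across one edge is at least $1/(9t)$. ∎

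#### A.3.4 Theorem 3.3, Lower Bound for a Random Shard

**The base prior.** Let $\Delta=\lfloor\sqrt{T/\alpha}/20\rfloor\in[1,T/4]$ and $r=d\Delta/N\asymp\sqrt{d/n}$. Fix a center $z\in\{T/4,\dots,T/2\}^d$. Under $\pi_0$, the vector $\sigma\in\{0,1\}^d$ is uniform, and group $j$ contains $z_j+\sigma_j\Delta$ copies of $a_j$ and is otherwise filled with $b_j$.

Let $n_j$ be the number of shard records in group $j$, and let $c_j$ be the number equal to $a_j$. Given all the $n_j$, the pairs $(\sigma_j,c_j)$ are independent, and
$$\imath=\sum_j\log\big(2\pi_0(\sigma_j\mid n_j,c_j)\big).$$
Each summand has bounded conditional second moment, because $p\log^2(2p)$ is bounded on $[0,1]$. So the conditional variance of $\imath$ is $O(d)$. Its conditional mean is a sum of bounded functions of the individual $n_j$, and has variance $O(d)$ by Fact A.4. Lemma 3.2 therefore applies with some $s$ satisfying $\sqrt d\le s\lesssim\sqrt d$.

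Write $K_R$ for the law of $\bar A$ given $R$, and $Q$ for its law given $\bar C$. Then $D=\log\frac{dK_R}{dQ}(\bar A)$.

**Erased coordinates.** Call group $j$ *light* if $n_j\le\frac32\alpha T$. By Markov's inequality, this has probability at least $1/3$. For a light group, Fact A.3 shows that the two laws of $c_j$ given $\sigma_j$ are at distance at most $1/2$. They can thus be written as $\frac12\nu_*+\frac12\nu'_{\sigma_j}$ with a common component $\nu_*$.

Generate the shard by using an independent fair coin in each light group to choose the component. Let $\mathcal E$ be the set of groups in which $\nu_*$ was chosen, and let $Y=(\bar C,\mathcal E,\sigma_{\mathcal E^c})$. Then:

- given $Y$, the vector $\sigma_{\mathcal E}$ is uniform;
- $\mathcal E$ is independent of $\sigma$, and its law does not depend on $z$;
- $\mathbb E|\mathcal E|\ge d/6$, so $\Pr[|\mathcal E|\ge d/12]\ge1/11$.

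**Releases that add little information.** Obtain $R^*$ from $R$ by flipping $\sigma_{\mathcal E}$. Then $(R^*,\bar C)$ has the same law as $(R,\bar C)$, so
$$\mathbb E\,\mathrm{TV}(K_R,K_{R^*})\le2\,\mathbb E\,\mathrm{TV}(K_R,Q)=2\,\mathbb E(1-e^{-D})_+\le2\,\mathbb E\min\{1,D_+\}.$$
Average over a uniform center $z$. Condition on $\mathcal E$ and on $(z_j,\sigma_j)_{j\notin\mathcal E}$. When $|\mathcal E|\ge d/12$, Lemma A.1 applies with $L=T/4$ and $v_j=\Delta$, since $\tau\le\kappa$. Hence some center satisfies $\mathbb E\min\{1,D_+\}\gtrsim\min\{1,r/\tau\}$. Lemma 3.2 with $\ell=1$ gives
$$\eta\gtrsim\min\{1,r^2/\tau^2\}/\sqrt d.\tag{5}$$

**Releases that add much information.** Let $\ell=\kappa_1\min\{\sqrt d,r^2/\tau^2\}$ for a small absolute constant $\kappa_1$. It suffices to show that $\eta\gtrsim\ell/\sqrt d$, since this is of order $\min\{1,\sqrt d/(n\tau^2)\}$. If $\ell<1$, this follows from (5).

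Suppose $\ell\ge1$. Fix any center, and condition on a value of $Y$ with $d'=|\mathcal E|\ge d/12$. Let $\epsilon_j=2\sigma_j-1$ for $j\in\mathcal E$, and let $U$ be the uniform law on $\{\pm1\}^{\mathcal E}$.

For $w\in\{\pm1\}^{\mathcal E}$, let $V_w$ contain $a_j$ if $w_j=1$ and $b_j$ if $w_j=-1$. The fraction of records in $V_w$ is a known quantity plus $\Delta\langle w,\epsilon\rangle/(2N)$. So from $(\bar A,w)$ one can estimate $\langle w,\epsilon\rangle$ to within $24\tau d'/r$, with probability at least $2/3$.

Put $\beta=1/(8\sqrt\ell)$. For small $\kappa_1$, this error is less than $\beta d'/4$. Generate $w$ by flipping each $\epsilon_j$ independently with probability $(1-\beta)/2$. By Chebyshev's inequality and $\ell\le\kappa_1d$, the inner product is within $\beta d'/4$ of $\beta d'$ with probability at least $23/24$. If instead $w$ is independent and uniform, it is within $\beta d'/4$ of $0$ with probability at least $23/24$. Comparing the estimate with $\beta d'/2$ shows that
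$$\mathrm{TV}(P_{\bar A,w},P_{\bar A}\otimes U)\ge\big(\tfrac23-\tfrac1{24}\big)-\big(\tfrac13+\tfrac1{24}\big)=\tfrac14.\tag{6}$$

Let $F=\{D\le\ell\}$, and let $p$ be its conditional probability. We claim that $p\le7/8$, and may assume $p>0$. The law of $(\bar A,\epsilon)$ given $F$ has density at most $e^\ell/p$ with respect to $Q\otimes U$. Applying Fact A.5 conditionally on $\bar A$ and $F$ gives
$$\begin{aligned}\mathrm{KL}(P_{\bar A,w\mid F}\,\|\,P_{\bar A\mid F}\otimes U)&\le\beta^2\,\mathrm{KL}(P_{\bar A,\epsilon\mid F}\,\|\,P_{\bar A\mid F}\otimes U)\\&\le\beta^2\,\mathrm{KL}(P_{\bar A,\epsilon\mid F}\,\|\,Q\otimes U)\le\beta^2\big(\ell+\log\tfrac1p\big).\end{aligned}$$
By convexity and Pinsker's inequality, the left side of (6) is at most
$$1-p+p\beta\sqrt{(\ell+\log(1/p))/2}\le1-p+\tfrac18 .$$
This proves the claim. Removing the conditioning, $\Pr[D>\ell]\ge1/88$. Lemma 3.2 now gives $\eta\gtrsim\ell/\sqrt d$. ∎

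### A.4 Proofs from Section 4

Let $h_x$ be the number of copies of the value $x$ in $S$. One draw equals $x$ with probability $(h_x+N/k)/(2N)$. By Bayes' rule and Lemma 2.3, under either process its predictability is
$$\gamma_\pi=\frac{G}{2N(1-\alpha)^2},\qquad G=\mathbb E\sum_x\frac{\operatorname{Cov}(\mu,h_x\mid C)^2}{\mathbb E[h_x\mid C]+N/k}.\tag{7}$$

**Proof of Theorem 4.1.** By composition and (7), it suffices to show that $\alpha G\lesssim\sqrt k/n$ for every prior.

Let $c=(c_x)$ be the histogram of the shard, and write $c+x$ for the histogram with one more copy of $x$. Let $X$ be a uniformly random record outside the shard, and let $c'=c+X$. Put $g(c)=\mathbb E[\mu\mid c]$ and $g'(c')=\mathbb E[\mu\mid c']$, with $g'=0$ at histograms of probability zero. Define
$$u_x=\mathbb E[h_x-c_x\mid c],\quad D_x=g'(c+x)-g(c),\quad L=(\mu-g(c))^2,\quad L_x=(\mu-g'(c+x))^2 .$$

Given $(S,c)$, we have $X=x$ with probability $(h_x-c_x)/(N-n)$. Given $(S,c')$, we have $X=x$ with probability $c'_x/(n+1)$. The second fact implies $\mathbb E[\mu\mid c,X]=g'(c')$. The first then implies $\operatorname{Cov}(\mu,h_x\mid c)=u_xD_x$. Since $L_x-L=D_x^2-2(\mu-g)D_x$,
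$$\mathbb E[L_x-L\mid c]=D_x^2,\qquad\mathbb E[(h_x-c_x)(L_x-L)\mid c]=-u_xD_x^2.\tag{8}$$

Conditional expectation contracts $L^6$, so Fact A.2 gives
$$\|\mu-g(c)\|_6,\ \|\mu-g'(c')\|_6\le2\|\mu-\hat\mu\|_6\lesssim n^{-1/2}.\tag{9}$$
With $\lambda_x=\alpha h_x$, the same fact gives
$$\Pr[c'_x\le\lambda_x/2\mid S]\le\Pr[c_x\le\lambda_x/2\mid S]\le e^{-\lambda_x/8}.\tag{10}$$

**Step 1: weights.** Let $\ell=\lceil12\log n\rceil$, so that $k/n\le\ell^{-2}$. Define
$$b(j)=\min\Big\{1,\frac{j+\ell}{\ell^2}\Big\},\qquad W=\alpha\,\mathbb E\sum_xb(c_x)u_xD_x^2 .$$
The increment $b(j)-b(j-1)$ lies in $[0,\ell^{-2}]$ and vanishes for $j>\ell^2$. We have
$$\frac{u_x}{\mathbb E[h_x\mid c]+N/k}\le\min\big\{1,\ell^{-2}\mathbb E[\lambda_x\mid c]\big\}\le2b(c_x)+\mathbb E[(\lambda_x-2c_x-2\ell)_+\mid c].$$
By (10), $\sum_x\mathbb E(\lambda_x-2c_x-2\ell)_+\le ne^{-\ell/4}\le n^{-2}$. Since $\alpha u_xD_x^2\le n$, it follows that $\alpha G\le2W+1/n$.

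It remains to prove $W\lesssim\sqrt k/n$. For later use, $b(c_x)\ge1/\ell$ implies
$$\mathbb ED_X^2\le2\ell W/n.\tag{11}$$

**Step 2: summation by parts.** Let $\rho(j)=(1-\alpha)jb(j)\mathbf 1\{j\le\ell\}\in[0,2]$, and define
$$\varphi_x(j)=b(j)(j-\lambda_x)-\rho(j)=(1-\alpha)jb(j)\mathbf 1\{j>\ell\}-\alpha b(j)(h_x-j).$$
Put $\xi(c)=\sum_x\varphi_x(c_x)$, which also depends on $S$. By (8) and the second expression for $\varphi_x$,
$$W\le\mathbb E\sum_x\varphi_x(c_x)(L_x-L).\tag{12}$$

For any function $f$ of $S$ and a histogram, the two conditional laws of $X$ give
$$\mathbb E\Big[\sum_{x:\,c_x<h_x}\varphi_x(c_x)f(c+x)\,\Big|\,S\Big]=\mathbb E\Big[f(c')\sum_x\omega_x(c'_x)\varphi_x(c'_x-1)\,\Big|\,S\Big],\tag{13}$$
where $\omega_x(j)=\frac{N-n}{n+1}\cdot\frac j{h_x-j+1}$. Terms with $c'_x=0$ vanish. The omitted terms with $c_x=h_x$ are negligible. Indeed, $\Pr[c_x=h_x\mid S]\le2^{-h_x}$ and $0\le\varphi_x(h_x)\le h_x\mathbf 1\{h_x>\ell\}$, so for $|f|\le1$ they total at most $k\ell2^{-\ell}\le1/n$.

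Let $Z=\sum_x\omega_x(c'_x)\varphi_x(c'_x-1)-\xi(c)$. Taking $f=1$ in (13) shows that $|\mathbb E[Z\mid S]|\le1/n$. Taking $f=(\mu-g')^2$ and using (12) gives
$$W\le\frac1n+\mathbb E[L_XZ]+\mathbb E[(L_X-L)\,\xi(c)].\tag{14}$$

**Step 3: the first expectation in (14).** In this step we condition on $S$. Write
$$Z=\xi(c')-\xi(c)+\sum_xt_x(c'_x),\qquad t_x(j)=\omega_x(j)\varphi_x(j-1)-\varphi_x(j).$$
Fix $x$ and drop the subscript. For $j\ge1$,
$$\varphi(j)-\varphi(j-1)=b(j)+(b(j)-b(j-1))(j-1-\lambda)-\rho(j)+\rho(j-1).$$
Considering $\lambda\le2\ell^2$ and $\lambda>2\ell^2$ separately, we obtain
$$|\varphi(j)-\varphi(j-1)|\le5+\lambda\mathbf 1\{j\le\lambda/2\}.\tag{15}$$
By (10), the right side has bounded second moment at both $j=c_x+1$ and $j=c'_x$. Since $\Pr[X=x\mid S,c]\le2h_x/N$, we get $\|\xi(c')-\xi(c)\|_2\lesssim1$.

We next show that $\|t(c'_x)\|_2\lesssim1$. This is trivial if $h=0$. The value $j=0$ contributes $O(1)$, by (10) and $|t(0)|\le\lambda$. For $1\le j\le h$, by (15) it suffices to bound $(\omega(j)-1)\varphi(j-1)$. We have
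$$\omega(j)-1=\frac{N+1}{n+1}\cdot\frac{j-\lambda'}{h-j+1},\qquad\lambda'=\frac{(n+1)(h+1)}{N+1}\in[\lambda,\lambda+2].$$
With $\delta=|j-\lambda|+3$, it follows that
$$|\omega(j)-1|\le\frac\delta\lambda\cdot\frac h{h-j+1},\qquad|\varphi(j-1)|\le\delta .$$
The ratio $h/(h-j+1)$ is always at most $j$, and it is at most $4$ if $j\le3h/4$. If $j>3h/4\ge3\lambda/2$, then $j\le6\delta^2/\lambda$. There are two cases.

- If $\lambda\ge1$, the product is at most $(\delta^2/\lambda)(4+6\delta^2/\lambda)$. This has bounded second moment, because $\|\delta\|_8\lesssim\sqrt\lambda$ by Fact A.2.
- If $\lambda<1$, the product is at most $4$ at $j=1$, since $|\varphi(0)|\le\lambda$. For $j\ge2$ it is $O(j^3/\lambda)$, while $\Pr[c'_x=j]\le\mathbb E\binom{c'_x}j\le(2\lambda)^j/j!$. The second moment is again bounded.

Fact A.4 now gives $\operatorname{Var}(Z\mid S)\lesssim k$. Removing the conditioning and using (9),
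$$\mathbb E[L_XZ]\le\|L_X\|_2\|Z\|_2\lesssim\sqrt k/n.\tag{16}$$

**Step 4: the second expectation in (14).** Split $\xi(c)=\hat\xi+\zeta$, where
$$\hat\xi=\sum_x\big[(1-\alpha)c_x\big(b(c_x)-b(c_x-1)\big)-\rho(c_x)\big].$$
This is a function of $c$ alone, and $|\hat\xi|\le2k$. By (8) and (11),
$$\mathbb E[(L_X-L)\hat\xi]=-\mathbb E[\hat\xi D_X^2]\le4k\ell W/n\le W/3.\tag{17}$$

Using $\sum_x(c_x-\lambda_x)=0$, the other part has two expressions:
$$\begin{aligned}\zeta&=\sum_x\big[(1-\alpha)c_xb(c_x-1)-\alpha(h_x-c_x)b(c_x)\big]\\&=\sum_x\big[(b(c_x)-1)(c_x-\lambda_x)-(1-\alpha)c_x\big(b(c_x)-b(c_x-1)\big)\big].\end{aligned}$$
Let $\Phi(c)=\sum_xc_xb(c_x-1)$. The first expression and the two conditional laws of $X$ give
$$\mathbb E[\zeta\mid S]=(1-\alpha)\,\mathbb E\big[\Phi(c)-\tfrac n{n+1}\Phi(c')\,\big|\,S\big].$$
This is at most $3$ in absolute value, since $|\Phi(c')-\Phi(c)|\le2$ and $0\le\Phi(c')\le n+1$.

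In the second expression, each summand is at most $1+|c_x-\lambda_x|\mathbf 1\{c_x\le\ell^2\}$ in absolute value. Its second moment given $S$ is $O(\ell^2)$: use $\operatorname{Var}(c_x\mid S)\le\lambda_x$ if $\lambda_x\le2\ell^2$, and (10) otherwise. Fact A.4 gives $\mathbb E\zeta^2\lesssim k\ell^2$. Also $|\zeta|\le3n$, so $\|\zeta\|_3\lesssim(nk\ell^2)^{1/3}$.

Now $|L_X-L|\le|D_X|\,(|\mu-g(c)|+|\mu-g'(c')|)$. Hölder's inequality with exponents $3,2,6$, together with (9) and (11), yields
$$\mathbb E[(L_X-L)\zeta]\lesssim(nk\ell^2)^{1/3}\sqrt{\ell W}/n.\tag{18}$$

Substitute (16)–(18) into (14) and solve for $W$. Since $k\le n/\ell^2$,
$$W\lesssim\frac{\sqrt k}n+\frac{\ell(nk\ell^2)^{2/3}}{n^2}\le\frac{\sqrt k}n\big(1+\ell^2n^{-1/6}\big)\lesssim\frac{\sqrt k}n .\qquad∎$$

### A.5 Proofs from Section 5

#### A.5.1 Theorem 5.1, Upper Bound

For uniform signs $\epsilon\in\{\pm1\}^k$, let $\mu_\epsilon=\sum_x\epsilon_xh_x/N$. By (7),
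$$\gamma_\pi\le2k\,\mathbb E\sum_x\operatorname{Cov}(\mu,h_x/N\mid C)^2=2k\,\mathbb E_\epsilon\mathbb E\operatorname{Cov}(\mu,\mu_\epsilon\mid C)^2 .$$
Each squared covariance is at most $\operatorname{Var}(\mu\mid C)\operatorname{Var}(\mu_\epsilon\mid C)$. By Jensen's inequality and Fact A.2,
$$\mathbb E\operatorname{Var}(\mu\mid C)^2\le\mathbb E(\mu-\hat\mu)^4\lesssim n^{-2},$$
and the same holds for each $\mu_\epsilon$. Thus one draw has predictability $O(k/n^2)$. Composition gives the claim. ∎

#### A.5.2 Theorem 5.1, Lower Bound

Use the layout of Section A.3.3, and write $K_S$ for the law of $A(S)$.

**The prior.** Give each position a *menu* of two allowed values.

- Positions in the query block have menu $\{1,2\}$.
- Half of the positions in group $j$ are *free* and have menu $\{a_j,b_j\}$.
- For each group, draw $p_j$ independently and uniformly from $[0,1]$. Each of its other positions independently has menu $\{a_j,o_j\}$ with probability $p_j$, and $\{b_j,o_j\}$ otherwise.

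Draw $2^n+1$ independent uniform datasets allowed by the menus. The prior is uniform on this list. We bound its predictability on average over the menus and the list.

Each entry other than the true dataset $S$ agrees with the shard with probability exactly $2^{-n}$. So exactly one of them agrees with probability $(1-2^{-n})^{2^n-1}\ge1/e$, whatever the menus, $S$ and $I$ are. On this event the competitor $\tilde S$ is uniform among allowed datasets agreeing with the shard, and the posterior is uniform on the two entries. By (1) and Jensen's inequality,
$$\sqrt{\Gamma(\mathcal P_{\rm ID},q,A)}\gtrsim\mathbb E\big[|\mu(S)-\mu(\tilde S)|\,\mathrm{TV}(K_S,K_{\tilde S})\big].\tag{19}$$

**Active groups.** Let $v_j$ be the absolute difference between the numbers of $a_j$ and $b_j$ in the free positions of group $j$ outside $I$. Let $L_j$ be the number of non-free positions of group $j$ that do not hold $o_j$. Call $j$ *active* if $\sqrt T/4\le v_j\le4\sqrt T$ and $L_j\ge T/4$.

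With probability at least $1/3$, at least $T/8$ free positions of group $j$ lie outside $I$. Given this, the Paley–Zygmund and Chebyshev inequalities show that the condition on $v_j$ has probability at least $\frac1{12}-\frac1{32}$. Independently, $L_j\ge T/4$ with probability at least $1/2$. Each group is thus active with probability at least $1/120$. Hence at least $d/240$ groups are active with probability at least $1/240$.

**Separating the two factors in (19).** Obtain $S^*$ from $S$ by exchanging $a_j$ and $b_j$ in the free positions outside $I$ of every active group. This is an involution on the allowed datasets that agree with the shard, and it preserves $\mu$. So the right side of (19) is unchanged when $S$ is replaced by $S^*$. The triangle inequality gives
$$\sqrt{\Gamma(\mathcal P_{\rm ID},q,A)}\gtrsim\mathbb E\big[|\mu(S)-\mu(\tilde S)|\,\mathrm{TV}(K_S,K_{S^*})\big]\gtrsim N^{-1/2}\,\mathbb E\,\mathrm{TV}(K_S,K_{S^*}).$$
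For the last step, condition on the menus, $I$ and $S$. Then $N\mu(\tilde S)$ is a constant plus a sum of at least $N_0-n\ge N/6$ fair bits, so its expected distance from any fixed number is $\gtrsim\sqrt N$.

**Applying the bouncing walk.** Now average over the menus. Condition on $I$, the query block, the free positions in $I$, all $v_j$ and $L_j$, and the contents of the inactive groups.

In an active group, the number $z_j$ of non-free positions holding $a_j$ is binomial with $L_j$ trials and a uniform success probability. It is therefore uniform on $\{0,\dots,L_j\}$. The total count of $a_j$ is a constant plus $z_j+\sigma_jv_j$, where $\sigma_j$ is a fair bit. All these variables are independent, and passing to $S^*$ flips every $\sigma_j$.

When at least $d/240$ groups are active, Lemma A.1 applies with $L=T/4$ and $\Delta=\sqrt T/4$. It gives
$$\mathbb E\,\mathrm{TV}(K_S,K_{S^*})\gtrsim\min\Big\{1,\frac{d\sqrt T}{\tau N}\Big\}\asymp\min\Big\{1,\frac{\sqrt{d/N}}\tau\Big\}.$$
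Squaring, and using $d\asymp\min\{k,n\}$, proves the first inequality of the lower bound. The second follows from $\alpha,\tau\le1$. ∎

### A.6 Helpful Theorems

**Fact A.2 (Hoeffding [16, Theorem 4]).** The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. Consequently, a hypergeometric count $J$ with mean $\lambda$ satisfies
$$\operatorname{Var}J\le\lambda,\qquad\Pr[J\le\lambda/2]\le e^{-\lambda/8},\qquad\|J-\lambda\|_8\lesssim1+\sqrt\lambda .$$
Likewise, the mean of $n$ values sampled from a population in $[-1,1]$ is within $O(n^{-1/2})$ of the population mean in $L^6$.

**Fact A.3.** Let $H_t$ be the law of the number of marked items among $s\le3T/4$ items drawn without replacement from $T$ items, of which $t$ are marked. If $T/4\le t\le t+\Delta\le3T/4$, then $\mathrm{TV}(H_t,H_{t+\Delta})\le8\Delta\sqrt s/T$.

**Proof.** It suffices to treat $\Delta=1$. Let $H'$ be the corresponding law for $T+1$ items with $t+1$ marked. Comparing binomial coefficients gives
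$$H_{t+1}(j)-H_t(j)=H'(j)\,\frac{T+1}{T+1-s}\Big(\frac j{t+1}-\frac{s-j}{T-t}\Big).$$
Under $H'$, the bracket has mean zero and standard deviation at most $(8/T)(\sqrt s/2)$. The fraction before it is at most $4$. ∎

The next fact is a variance form of an inequality of Carlen, Lieb and Loss [17], and we use their heat-flow method.

**Fact A.4.** Let $I$ be a uniformly random subset of $[N]$ of fixed size. Let $B_1,B_2,\dots$ be disjoint sets of positions, and let $F_j$ be a function of $|I\cap B_j|$. Then $\operatorname{Var}\sum_jF_j\le2\sum_j\operatorname{Var}F_j$.

**Proof.** Let $P_t$ be the semigroup that transposes each pair of positions at rate one, and let $\mathcal D$ be its Dirichlet form. Then $\operatorname{Var}F=2\int_0^\infty\mathcal D(P_tF)\,dt$. Since $P_t$ commutes with relabeling positions, $P_tF_j$ is again a function of $|I\cap B_j|$. A transposition changes at most two of these counts, so $\mathcal D(\sum_jP_tF_j)\le2\sum_j\mathcal D(P_tF_j)$. Integrating over $t$ proves the claim. ∎

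**Fact A.5 (Strong Data Processing [18]).** Let $U$ be uniform on $\{\pm1\}^d$, and let $\beta\in[0,1]$. For a law $\nu$ on $\{\pm1\}^d$, let $\nu_\beta$ be the law obtained by flipping each coordinate independently with probability $(1-\beta)/2$. Then $\mathrm{KL}(\nu_\beta\|U)\le\beta^2\,\mathrm{KL}(\nu\|U)$.
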